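# Outwaiting Oblivious Opponents: Approximating Parity and Mean-Payoff Values of POMDPs with Mixing End Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study undiscounted planning against an oblivious opponent, who switches among finitely many known policies according to a hidden Markov chain. We show that parity and mean-payoff values can be approximated to any precision, and that near-optimal finite-state controllers can be computed. This holds for every switching chain, provided that within each recurrent class either the policies have the same supports or all switching probabilities are positive. The result follows from a theorem on partially observable MDPs (POMDPs): these values are approximable whenever, inside each end component, hidden paths that start from a common state mix within a bounded number of steps. Nothing is assumed outside end components. This class strictly contains multi-environment MDPs and posterior-deterministic POMDPs. Finally, we show that some restriction is needed. For general oblivious opponents the reachability value cannot be approximated, even when finite machines track the belief to every precision.

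## 1 Introduction

In a *concurrent stochastic game*, a controller $\mathcal P_1$ and an opponent $\mathcal P_2$ choose actions simultaneously, and the two choices determine the distribution of the next state. Kalat, Sankaranarayanan and Trivedi [1] study an *oblivious* opponent, who follows one of finitely many policies and switches between them according to a hidden Markov chain $T$. They construct a finite *information state machine* (ISM) that tracks the belief over these policies within a given error, and they use it to optimize discounted rewards. Their construction is guaranteed to terminate when all entries of $T$ are large enough. They ask for a tighter termination condition, and whether the ideas extend to general POMDPs.

Consider rock-paper-scissors with a decisive round. Player $\mathcal P_1$ plays as many practice rounds as she likes, and then announces that the next round settles the match. Patience pays in two ways. If $T$ has several recurrent classes, she may learn which one the opponent is in. She may also wait for a rare sequence of moves after which the next move is unusually predictable. Both can take arbitrarily long, and in a general arena she may have to take risks to reach a state where she can wait.

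*Undiscounted Objectives:* Specifications such as "complete the task" or "never cause a hazard" have no discount factor, so belief errors can accumulate forever. For general POMDPs, their values cannot even be approximated [2,3]. A premise of [1] is that oblivious opponents have structure that general POMDPs lack. We ask whether that structure makes undiscounted planning solvable.

**Contributions.**

1. *A Class of POMDPs:* We define POMDPs with mixing end components by a decidable condition on the supports of their transitions (Section 2). Their parity and mean-payoff values can be approximated, and $\varepsilon$-optimal finite-state controllers can be computed (Theorem 1, Sections 3–6).
2. *Oblivious Opponents:* The theorem applies whenever each recurrent class of $T$ has policies with equal supports or has only positive switching probabilities (Theorem 2, Section 7). In particular, it applies to *every* $T$ if the policies have full support. A consistent ISM need not exist in these games.
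3. *Undecidability:* Without such a restriction, approximation is impossible, even for opponents that have consistent ISMs of every precision (Theorem 3, Section 7).

**Related Work.** Multi-environment MDPs, introduced by Raskin and Sankur [4], correspond to $T=I$. Their parity values are approximable [5,6]. The closest work is by Fijalkow, Ghosh, Kniazev, Pérez and Vandenhove [7], who approximate reachability values of *posterior-deterministic* POMDPs, in which a state that is once known remains known. That property fails as soon as the opponent can switch unobserved. Our class contains theirs, allows uncertainty to be created forever, and supports parity and mean-payoff objectives.

Approximation algorithms are also known for revealing POMDPs [8,9] and under a Doeblin condition [10]. These classes are incomparable with ours. Finite memory is $\varepsilon$-optimal for mean payoff in every POMDP [11], but this gives no approximation algorithm. For parity, finite memory does not suffice in general [12].

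We borrow several ideas. End components are due to de Alfaro [13], and learning inside them goes back to [4]. Splitting a belief, moving to a best exit and discarding small masses all appear in [7]. Daviaud et al. [14] truncate non-recurrent steps of probabilistic automata. Our mixing condition is a local form of Kaijser's subrectangularity [15]. Two difficulties are new. An end component carries infinitely many beliefs and may leak arbitrarily small amounts of information forever (Lemma 7). Also, discarded hypotheses can be recreated without bound (Lemma 8).

## 2 Problem Definition

Vectors are nonnegative rows, and inequalities are entrywise. We write $|c|$ for the sum of the entries of a vector or matrix, $\bar c=c/|c|$, and $e_x$ for a unit vector. All input numbers are rational.

**Definition 1 (POMDP).** A POMDP has a set $X$ of $n$ states, finite sets $A$ of actions and $O$ of observations, and an initial distribution $b_0$. For each *letter* $(a,o)$, the entry $M_{a,o}(x,y)$ is the probability of moving to $y$ and observing $o$ when $a$ is played at $x$.

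A strategy maps each word of past letters to a distribution over actions. A *finite-state controller* is a strategy with finite memory and rational action probabilities. We consider two objectives $f$:

- *Parity:* states have integer priorities. The payoff is $1$ if the largest priority visited infinitely often is even, and $0$ otherwise.
- *Mean payoff:* the payoff is $\liminf_t \frac1t\sum_{i<t} r(x_i,a_i)$, for rewards $r\in[0,1]$.

For a nonnegative vector $b$, let $V(b)=\sup_\sigma\sum_x b(x)\,\mathbb E^\sigma_x[f]$. The function $V$ is monotone, positively homogeneous and subadditive, and $V(b)\le |b|$. Since $f$ ignores finite prefixes,

$$V(b)=\max_{a}\sum_o V(bM_{a,o}). \tag{1}$$

An *end component* of an MDP is a nonempty set of state-action pairs that is closed under successors and strongly connected. Maximal end components (MECs) have disjoint state sets. A pair $(x,a)$ is *inner* if it belongs to an end component of the fully observed MDP underlying the POMDP.

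Let $\hat M_{a,o}$ be $M_{a,o}$ with row $x$ set to zero whenever $(x,a)$ is not inner. For a word $w$, let $\hat M_w$ be the corresponding product. States $y,y'$ are *siblings* if $\hat M_u(x,y)>0$ and $\hat M_u(x,y')>0$ for some state $x$ and some word $u$, possibly empty.

**Definition 2 (Mixing End Components).** A POMDP is *$m$-mixing*, for $m\ge1$, if for all siblings $y,y'$, all states $z,z'$ and all words $w$ of length $m$,

$$\hat M_w(y,z)>0\ \text{ and }\ \hat M_w(y',z')>0\quad\Longrightarrow\quad \hat M_w(y,z')>0. \tag{2}$$

It has *mixing end components* if it is $m$-mixing for some $m$.

If a word satisfies (2), so do its extensions. Moreover, (2) depends only on the support of $\hat M_w$, so a violating word of length $2^{n^2}$ can be pumped. Hence the property is decidable, and we may assume $m\le 2^{n^2}$.

**Example 1.** A POMDP is posterior-deterministic if each row of each $M_{a,o}$ has at most one positive entry. Siblings are then equal, so it is $1$-mixing. So is any POMDP whose MECs are single states. A POMDP in which all products of $m$ matrices $M_{a,o}$ are positive is $m$-mixing.

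**Theorem 1.** *Given a POMDP with mixing end components, a parity or mean-payoff objective, and $\varepsilon\in(0,1)$, one can compute $V(b_0)$ within $\varepsilon$, and a finite-state controller with payoff at least $V(b_0)-\varepsilon$.*

*For parity objectives on $m$-mixing POMDPs, the value is approximated in time $(2/\varepsilon)^{\mathrm{poly}(\mathrm{size},m,N)}$, where $N\le 2^{n^2}$ is given by Definition 3. This is at most doubly exponential.*

Until Section 7, we fix an $m$-mixing POMDP. Let $p$ be the smallest positive entry of its matrices, and let $\kappa=p^m$.

## 3 Patterns and Forgetting

A *clique* is a set of pairwise siblings, possibly empty. If $c$ is supported on a clique, so is $c\hat M_w$. A nonzero vector is *regular* if it equals $c\hat M_u$, where either $c$ is a multiple of a unit vector, or $c$ is supported on a clique and $|u|\ge m$. Nonzero images of regular vectors under $\hat M_w$ are regular.

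We use a precision $\delta\in(0,1)$, chosen in Section 4, and put

$$\zeta=1-\delta,\qquad k=m\left(1+\lceil 1/\kappa\rceil\left\lceil\log_2 \tfrac1{\kappa^2\delta}\right\rceil\right). \tag{3}$$

**Lemma 1.** *(a) Each positive entry of a regular vector $c$ is at least $\kappa|c|$.*

*(b) Let $c,c'$ be supported on a common clique, with $c\hat M_w\neq0$ and $c'\hat M_w\ne0$. If $|w|\ge m$, these images have the same support. If $|w|\ge k$, then $\overline{c\hat M_w}\ge\zeta\,\overline{c'\hat M_w}$.*

*Proof.* Let $c$ be supported on a clique, let $|w|=m$, and let $Y=\{y\in\operatorname{supp}c: e_y\hat M_w\ne0\}$. By (2), the nonzero rows of $\hat M_w$ indexed by the clique have a common support. Their positive entries are at least $\kappa$. This proves the claim on supports. It also shows that each positive entry of $c\hat M_w$ is at least $\kappa\,c(Y)\ge\kappa|c\hat M_w|$. For $|u|<m$, the positive entries of $e_x\hat M_u$ are at least $\kappa$ and sum to at most $1$. This proves (a).

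For (b), consider the entrywise ratio $g$ of the two vectors as letters are applied. After $m$ letters, (a) gives $\max g/\min g\le\kappa^{-2}$. If $c$ is the current denominator vector, a further block $w$ of $m$ letters produces the ratio

$$g'(z)=\sum_y\frac{c(y)\hat M_w(y,z)}{(c\hat M_w)(z)}\,g(y).$$

This average gives each $y\in Y$ weight at least $\kappa\,c(y)/c(Y)$, whatever $z$ is. So $\max g-\min g$ shrinks by a factor $1-\kappa$, and $\min g$ does not decrease. Leftover letters also take averages. After $k$ letters, $\max g/\min g\le1+\delta$, which implies the claim. ∎

We will represent a belief as a sum of at most $n$ regular vectors, called *hypotheses*. Their supports evolve in a finite graph.

**Definition 3 (Pattern Graph).** A *pattern* is a tuple $B=(B_h)_{h\in X}$ of cliques, not all empty. An action $a$ is *safe* at $B$ if $(x,a)$ is inner for every $x\in\bigcup_hB_h$. For safe $a$, the tuple $B\cdot(a,o)$ has components $\operatorname{supp}(\mathbf 1_{B_h}\hat M_{a,o})$. The *pattern graph* is the MDP graph whose states are patterns, whose actions are the safe ones, and whose successors are those tuples $B\cdot(a,o)$ that are patterns. We let $N$ be the largest number of patterns in one of its strongly connected components.

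Fix a MEC $C$ of the pattern graph. A *$C$-action* at $B$ is an action $a$ with $(B,a)\in C$. A *$C$-word* from $B$ labels a path that uses only $C$-actions. Empty components stay empty, so all patterns of $C$ have the same nonempty components. We call their indices *alive*. The *uniform strategy* tracks the pattern and chooses uniformly among the $C$-actions.

For an alive $h$, this strategy induces a Markov chain on the pairs $(B,x)$ with $B$ in $C$ and $x\in B_h$. The chain is irreducible. Indeed, some $C$-word $u$ of length $m$ from $B$ has $e_x\hat M_u\ne0$, and Lemma 1 gives $\operatorname{supp}(e_x\hat M_u)=(B\cdot u)_h$. Extending $u$ reaches every pattern of $C$, together with its whole $h$-th component. Let $\mu_{h,B}(x)>0$ be the stationary probability of $(B,x)$.

**Definition 4 (Groups and Targets).** Alive indices $h,h'$ are in the same *group* of $C$ if

$$|\mu_{h,B}\hat M_w|=|\mu_{h',B}\hat M_w|\quad\text{for all $B$ in $C$ and all $C$-words $w$ from $B$}.$$

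A pattern $B$ in $C$ and a $C$-word $w$ of length $k$ from $B$ define a *target*. This is the matrix $Z$ with rows $Z_h=\overline{\mathbf 1_{B_h}\hat M_w}$ for alive $h$, and zero rows otherwise. The finite set of targets is $\mathcal Z_C$.

Computing groups amounts to testing equivalence of weighted automata with at most $nN$ states, which takes polynomial time [16].

### 3.1 Waiting in an End Component

Let $\ell=m+N+k$ and $\Lambda=\ell\,(|A|/p)^{\ell}$.

**Lemma 2.** *Run the uniform strategy from a pattern of $C$, with the hidden state drawn from any distribution on its $h$-th component.*

*(a) Let $(B,w)$ define the target $Z$. The first time at which a visit to $B$ has just been followed by $w$ has geometric tails and mean at most $\Lambda$. At that time, the law of the hidden state given the letters seen is at least $\zeta Z_h$.*

*(b) There are tests on the first $t$ letters, not depending on $h$, that output the group of $h$ with probability tending to $1$ as $t\to\infty$.*

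*Proof.* (a) From any pair $(B',x)$, take $m$ letters that fill the $h$-th component, fewer than $N$ letters that lead to $B$, and then $w$. This word has probability at least $(p/|A|)^\ell$, which gives the bound on the time. Just before $w$, the conditional law of the state is supported on $B_h$. So Lemma 1(b) compares its image with $Z_h$.

(b) By the ergodic theorem, the frequency of "$B$ followed by $w$" converges almost surely to $|\mu_{h,B}\hat M_w|$ times the product of the action probabilities along $w$. That product does not depend on $h$. Finitely many such frequencies separate the groups. ∎

**Lemma 3.** *Start any strategy from a pattern $B$ of $C$, with the hidden state drawn from a regular distribution with support $B_h$. Almost surely, if only $C$-actions are used, then the pattern-action pairs used infinitely often form an end component $E$, and the hidden states visited infinitely often are exactly those of $\bigcup_{B'\text{ in }E}B'_h$.*

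*Proof.* Given the letters seen, the law of the state is regular, and its support is the current $h$-th component. Hence each successor pattern of a $C$-action has conditional probability at least $\kappa p$. The first claim follows from the conditional Borel–Cantelli lemma.

Fix $B'$ and $x\in B'_h$. Let $t_0=0$, and let $t_{i+1}$ be the first visit to $B'$ at time $t_i+m$ or later that is preceded only by $C$-actions. When $t_{i+1}$ is finite, condition on the hidden states up to $t_i$ and the letters up to $t_{i+1}$. By Lemma 1, the state at $t_{i+1}$ then has a regular law with support $B'_h$, so it equals $x$ with probability at least $\kappa$. By the same Borel–Cantelli lemma, $x$ is visited infinitely often if $B'$ is. Conversely, the hidden state always lies in the current $h$-th component. ∎

### 3.2 Progress outside End Components

The next lemma is a quantitative form of the standard fact that plays of an MDP settle in end components.

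**Lemma 4.** *Let an MDP graph have at most $N_0$ states and strongly connected components of size at most $N_1$, and let $q\in(0,1]$. There is a function $\varphi$ from states to $[0,N_0]$, constant on each MEC, with the following property. If $(v,a)$ is in no end component, and a distribution on its successors gives each of them probability at least $q$, then the mean of $\varphi$ is at most $\varphi(v)-(q/2)^{N_1}$.*

*Proof.* Collapse each MEC to one vertex and delete its internal actions. The vertices that come from a strongly connected component $D$ can be ordered so that every action of a vertex has a successor outside $D$ or earlier in the order. Otherwise, each vertex not yet ordered would have an action staying among such vertices. A bottom component of these actions would give an end component containing a pair that is in no MEC.

Let $d$ be the number of other components reachable from $D$. Give the $i$-th vertex of $D$ the value $\varphi=d+1-(q/2)^i$. For each of its actions, all successors have value at most $d+1$, and one has value at most $d+1-(q/2)^{i-1}$. The mean is therefore at most $d+1-2(q/2)^i$. ∎

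## 4 Value Approximation Algorithm

We replace the POMDP by a finite-horizon problem in which an arbitrarily long wait takes one move.

A *configuration* is an $n\times n$ matrix $\Phi$ whose rows $\Phi_h$ are zero or regular. Its pattern is the tuple of row supports, and its belief is $b(\Phi)=\sum_h\Phi_h$. We write $V(\Phi)$ for $V(b(\Phi))$. For a target $Z$, let $\Phi\star Z$ be the matrix with rows $|\Phi_h|Z_h$. For a group $G$, let $\Phi^G$ keep the rows in $G$ and set the others to zero.

Suppose the pattern of $\Phi$ lies in a MEC $C$. We define a payoff $\mathrm{St}(\Phi)$ for staying in $C$.

- *Parity.* An alive $h$ *wins* in an end component $E\subseteq C$ if the largest priority in $\bigcup_{B\text{ in }E}B_h$ is even. Put
$$\mathrm{St}(\Phi)=\max_{E\subseteq C}\ \sum_{h\text{ wins in }E}|\Phi_h|.$$
- *Mean payoff.* Let $L=\lceil\Lambda/\delta\rceil$. Let $F(\Phi)$ be the largest expected total reward over $L$ steps from $b(\Phi)$ using $C$-actions, extended homogeneously. Put
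$$\mathrm{St}(\Phi)=\frac{\zeta}{L+\Lambda}\max_{Z\in\mathcal Z_C}F(\Phi\star Z).$$

**Definition 5 (Moves).** The moves at a configuration $\Phi\ne0$ are as follows. The last two require its pattern to lie in a MEC $C$.

- **Play** $a$. There is one successor for each $o\in O$. It is $\Phi \hat M_{a,o}$ if $a$ is safe, and $\operatorname{diag}(b(\Phi)M_{a,o})$ otherwise. In both cases its belief is $b(\Phi)M_{a,o}$.
- **Drop** $h$. The successor is $\Phi$ with row $h$ set to zero.
- **Wait** for $Z\in\mathcal Z_C$. The successors are $(\Phi\star Z)^G$, one for each group $G$.
- **Stay.** The process ends with payoff $\mathrm{St}(\Phi)$.

Set $W_0=0$ and $W_t(0)=0$. Let $W_{t+1}(\Phi)$ be the largest score of a move. Stay scores $\mathrm{St}(\Phi)$. Play and Drop score the sum of $W_t$ over their successors, and Wait scores $\zeta$ times that sum. By induction, $W_t$ is nondecreasing in $t$.

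**Algorithm 1: ApproximateValue**

1. Compute the pattern graph, its MECs and their groups.
2. Set $\rho=n(2/p)^n$, $\ \eta=\varepsilon\kappa/(24\rho)$, $\ q=\eta^n\kappa p$, and
$$\Gamma=2^{n^2+1}(2/q)^N(n+1)\left(1+\frac{\rho}{\kappa\eta^n}\right).$$
3. Set $\delta=\varepsilon/(36\Gamma)$, take $k$ from (3), and set $H=2\lceil6(k+1)\Gamma/\varepsilon\rceil$.
4. Return $W_H(\Phi_0)$, where $\Phi_0=\operatorname{diag}(b_0)$.

All quantities are rational, and each configuration has finitely many moves, so the algorithm is effective.

## 5 Policy Synthesis

We first show that the moves can be carried out in the POMDP. Define $V^{\rm fin}$ like $V$, with the supremum restricted to finite-state controllers.

**Lemma 5.** *If the pattern of a configuration $\Phi$ lies in a MEC, then $\mathrm{St}(\Phi)\le V^{\rm fin}(\Phi)$.*

*Proof.* For parity, let $E$ attain the maximum. Use the uniform strategy until the pattern is in $E$, and then choose uniformly among the actions of $E$. Under each hypothesis, the pairs used infinitely often are almost surely those of $E$. By Lemma 3, the payoff is $\mathrm{St}(\Phi)$.

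For mean payoff, let $Z$ attain the maximum, and let the deterministic $L$-step strategy $\sigma$ attain $F(\Phi\star Z)$. Let $F_h$ be its expected reward from $Z_h$, so that $F(\Phi\star Z)=\sum_h|\Phi_h|F_h$. Repeat the following cycle: wait for $Z$ as in Lemma 2(a), and then run $\sigma$.

Under hypothesis $h$, condition on the entire past of a cycle, including the hidden states. The cycle has expected reward at least $\zeta F_h$. Its length has mean at most $L+\Lambda$ and geometric tails. By the strong law for martingale differences, the mean payoff is almost surely at least $\zeta F_h/(L+\Lambda)$. Summing over $h$ with weights $|\Phi_h|$ proves the claim. ∎

**Lemma 6.** *For every configuration $\Phi$ and every $t$, $\ W_t(\Phi)\le V^{\rm fin}(\Phi)$.*

*Proof.* We use induction on $t$. Stay is covered by Lemma 5, and Drop by monotonicity of $V^{\rm fin}$. For Play, choose the action and continue with a near-optimal controller for the successor that is observed.

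For Wait, fix a near-optimal finite-state controller $\sigma_G$ for each $(\Phi\star Z)^G$. Run a test from Lemma 2(b), wait for $Z$ as in Lemma 2(a), and then run $\sigma_G$ for the group $G$ that the test returned. This needs finite memory, since the test has fixed length and waiting uses only the last $k$ letters and their patterns.

Under hypothesis $h$, the state at the end of the wait has conditional law at least $\zeta Z_h$, whatever the test returned. The test is correct with probability as close to $1$ as we wish. Hence $V^{\rm fin}(\Phi)\ge\zeta\sum_GV^{\rm fin}((\Phi\star Z)^G)$. ∎

## 6 Completeness and Complexity

We now show that $W_H(\Phi_0)$ is close to $V(b_0)$. The argument has three parts. (a) After $k$ steps in a MEC with a single group, almost nothing more can be learned about the hypothesis, so it is nearly optimal to stay or to exit at a best target. (b) With suitably nested thresholds, light hypotheses can be dropped at a small total cost. (c) When no hypothesis is light, every exit makes progress, which bounds the number of moves.

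A configuration is *settled* in $C$ if it equals $\Phi'\hat M_u$, where $\Phi'$ is a configuration with pattern in $C$ and $u$ is a $C$-word of length $k$. Define

$$\mathrm{Ex}(\Phi)=\max_{Z,a}\sum_oV\big(b(\Phi\star Z)M_{a,o}\big),$$

where $Z\in\mathcal Z_C$ and $a$ is not a $C$-action at the pattern of $Z$. If there is no such pair, put $\mathrm{Ex}(\Phi)=0$.

**Lemma 7.** *If $\Phi$ is settled in a MEC $C$ that has a single group, then*
$$\zeta^5V(\Phi)\le\max\{\mathrm{St}(\Phi),\mathrm{Ex}(\Phi)\}.$$

*Proof.* Assume $|\Phi|=1$. Write $\Phi=\Phi'\hat M_u$, and let $B'$ be the pattern of $\Phi'$. For a $C$-word $w$ that continues $u$, the number

$$g(w)=|\mu_{h,B'}\hat M_{uw}|\,/\,|\mu_{h,B'}\hat M_u|$$

is the same for all alive $h$. By Lemma 1(b), $\zeta g(w)\le|\bar\Phi_h\hat M_w|\le\zeta^{-1}g(w)$. Averaging the lower bound over $h$ gives $|\Phi\hat M_w|\ge\zeta g(w)$. Therefore

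$$|\bar\Phi_h\hat M_w|\le\zeta^{-2}\,|\Phi\hat M_w|, \tag{4}$$

however long $w$ is. The last $k$ letters of $uw$ define a target $Z_w$ with the same pattern as $\Phi\hat M_w$. Combining (4) with Lemma 1(b) gives

$$\Phi\hat M_w\le\zeta^{-3}\,|\Phi\hat M_w|\;(\Phi\star Z_w). \tag{5}$$

Fix a strategy. Let $\mathbb P$ be its law from $b(\Phi)$, and $\mathbb P_h$ its law from $\bar\Phi_h$. Let $\tau$ be the first time at which it uses an action that is not a $C$-action. Conditioning on the history and the action at time $\tau$, and using (5), we obtain

$$\mathbb E[f;\tau<\infty]\le\zeta^{-3}\,\mathbb P(\tau<\infty)\,\mathrm{Ex}(\Phi).$$

It remains to show that $\mathbb E[f;\tau=\infty]\le\zeta^{-5}\,\mathbb P(\tau=\infty)\,\mathrm{St}(\Phi)$.

*Parity.* By (4), $\mathbb P_h\le\zeta^{-2}\mathbb P$ on cylinders of $C$-words. Passing to limits, the same holds on all measurable sets of infinite $C$-words. Let $\Omega_E$ be the event that $\tau=\infty$ and the pairs used infinitely often form $E$. By Lemma 3,

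$$\mathbb E[f;\tau=\infty]=\sum_E\ \sum_{h\text{ wins in }E}|\Phi_h|\,\mathbb P_h(\Omega_E)\le\zeta^{-2}\,\mathbb P(\tau=\infty)\,\mathrm{St}(\Phi).$$

*Mean payoff.* Condition on a $C$-word of length $iL$, and count the reward of the next $L$ steps that is collected before $\tau$. Rewards are nonnegative, so by (5) its expectation is at most $\zeta^{-3}\max_ZF(\Phi\star Z)$. Since $L+\Lambda\le L/\zeta$, this is at most $\zeta^{-5}L\,\mathrm{St}(\Phi)$. Fatou's lemma gives

$$\mathbb E[f;\tau=\infty]\le\liminf_{J}\frac1J\sum_{i<J}\mathbb P(\tau\ge iL)\,\zeta^{-5}\mathrm{St}(\Phi)=\zeta^{-5}\,\mathbb P(\tau=\infty)\,\mathrm{St}(\Phi).\qquad∎$$

**Lemma 8.** *$W_H(\Phi_0)\ge V(b_0)-\varepsilon/2$.*

*Proof.* Let $j(\Phi)$ be the number of nonzero rows of $\Phi$. A nonzero row is *light* if $|\Phi_h|<\eta^{j(\Phi)}|\Phi|$. We build a tree whose nodes carry a nonzero configuration and a counter, starting from $(\Phi_0,0)$. At each node, apply the first rule that fits.

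1. If some row is light, drop it.
2. If the counter is below $k$, play an action attaining the maximum in (1).
3. Otherwise $\Phi$ is settled in some MEC $C$. If $C$ has several groups, wait for the target defined by the last $k$ letters.
4. If $C$ has one group, stay when $\mathrm{St}(\Phi)\ge\mathrm{Ex}(\Phi)$. If instead $\mathrm{Ex}(\Phi)$ is larger, take a pair $(Z,a)$ attaining it, wait for $Z$ and then play $a$.

The counter increases when rule 2 plays an action of the MEC that contains the current pattern. After every other step it is reset to $0$. This justifies the assertion in rule 3.

The *mass* of a node is $|\Phi|$. Its *loss* is $V(\Phi)$ minus the score of its step, with the children evaluated by $V$. Rule 1 loses at most the dropped mass, and rule 2 loses nothing. In rule 3 we have $\zeta\Phi\le\Phi\star Z$, so by subadditivity the loss is at most $(1-\zeta^2)|\Phi|$. By Lemma 7, rule 4 loses at most $(1-\zeta^6)|\Phi|$. Both quantities are at most $6\delta|\Phi|$.

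Let $U$ be the total mass of the nodes that play an unsafe action. Let $Y$ be that of the nodes that use rule 1 or 3. Let $Q$ be that of the nodes that play a safe action belonging to no MEC. We bound these with four potentials. Each is summed over the children of a node and telescoped over finite truncations of the tree, with Stay nodes as leaves.

*Unsafe actions.* Apply Lemma 4 to the underlying MDP, with $p$ in place of $q$, to obtain $\varphi_0\le n$. Consider the potential $\sum_xb(\Phi)(x)\varphi_0(x)$. Drops and safe actions do not increase it. Waiting preserves it, because the $h$-th components of all patterns of $C$ lie in one MEC of the underlying MDP.

An unsafe action $a$ is played only when no row is light. By Lemma 1(a), some state $x$ with $(x,a)$ not inner then has mass at least $\kappa\eta^{j(\Phi)}|\Phi|$. The potential falls by at least $(p/2)^n$ times this mass. Hence

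$$\sum_{\text{unsafe nodes}}\eta^{j(\Phi)}|\Phi|\le\rho/\kappa,\qquad U\le\rho/(\kappa\eta^n). \tag{6}$$

*Dropped mass.* Consider the potential $\eta^{j(\Phi)}|\Phi|$. Safe actions and waiting conserve mass and create no rows, so they do not decrease it. By (6), unsafe actions decrease it by at most $\rho/\kappa$ in total.

A drop occurs only when $j=j(\Phi)\ge2$, and it removes less than $\eta^j|\Phi|$. Since $\eta\le1/4$, it raises the potential by at least

$$\eta^{j-1}(1-\eta^2)|\Phi|-\eta^j|\Phi|\ \ge\ \frac{\eta^j|\Phi|}{2\eta}.$$

The potential sums to at most $1$ over the leaves of a truncation. So the total dropped mass is at most $2\eta(1+\rho/\kappa)\le\varepsilon/6$.

*Drops and splits.* The potential $j(\Phi)|\Phi|$ starts at no more than $n$. It falls by at least $|\Phi|$ under rules 1 and 3, rises by at most $n|\Phi|$ under an unsafe action, and does not rise otherwise. Hence $Y\le n(1+U)$.

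*Safe actions outside MECs.* When no row is light, each successor pattern has probability at least $\eta^n\kappa p=q$. Apply Lemma 4 to the pattern graph to obtain $\varphi_1\le2^{n^2}$, and consider $\varphi_1(B)|\Phi|$, where $B$ is the pattern of $\Phi$. Actions of a MEC preserve this potential, as does the wait in rule 4. The nodes counted by $Q$ lower it by at least $(q/2)^N|\Phi|$. Those counted by $U$ or $Y$ raise it by at most $2^{n^2}|\Phi|$. Hence $Q\le2^{n^2}(2/q)^N(1+U+Y)$.

Together, these bounds give $1+U+Y+Q\le\Gamma$. Every reset occurs at a node counted by $U$, $Y$ or $Q$. So for each counter value, the nodes with that value have total mass at most $\Gamma$. In particular, rules 3 and 4 lose at most $6\delta\Gamma=\varepsilon/6$ in total.

The whole tree has mass at most $(k+1)\Gamma$, and the mass of a level does not increase with its depth. The level at depth $H/2$ therefore has mass at most $\varepsilon/6$. Cut the tree there. Each step uses at most two moves. By induction from the leaves, $V(\Phi_0)-W_H(\Phi_0)$ is at most the sum of the losses plus the mass at the cut. This is at most $\varepsilon/2$. ∎

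*Proof of Theorem 1.* By Lemmas 6 and 8,

$$V(b_0)-\varepsilon/2\le W_H(\Phi_0)\le V^{\rm fin}(b_0)\le V(b_0).$$

To obtain a controller, enumerate finite-state controllers and evaluate each one on the finite Markov chain that it induces. Eventually one has payoff at least $W_H(\Phi_0)-\varepsilon/2$, and it is $\varepsilon$-optimal.

It remains to bound the time for parity. The numbers $H$ and $k$ are at most $(2/\varepsilon)^{\mathrm{poly}(\mathrm{size},m,N)}$. The recursion for $W_t$ makes sense for all nonnegative matrices whose rows are supported on cliques. It is homogeneous, and monotone among matrices with the same pattern. So changing the positive entries by at most a given factor changes $W_t$ by at most that factor.

Let $\xi=\varepsilon/(20H)$. Round positive entries down to powers of $1-\xi$, initially and after each move. Generate the targets by $k$ rounds of multiplication, rounding down to powers of $1-\xi/k$ and removing duplicates in each round, and then normalize their rows. The computed value is within a factor $(1-\xi)^{\pm(2H+1)}$ of $W_H(\Phi_0)$, which adds an error below $\varepsilon/2$.

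Before rounding, a move shrinks the smallest positive entry by a factor no smaller than $\kappa p$. So each rounded entry takes $\mathrm{poly}(H,k,\mathrm{size},1/\varepsilon)$ values, and the number of rounded matrices is at most the $n^2$-th power of this. Evaluating $\mathrm{St}$ requires examining at most $2^{N|A|}$ sets $E$. Dynamic programming over the rounded matrices gives the stated time. ∎

## 7 Oblivious Opponents

We return to the model of [1]. An *anticipation game* has arena states $S$, action sets $A^{(1)}$ and $A^{(2)}$, and transition probabilities $P(s'\mid s,a_1,a_2)$. The opponent has policies $\pi_1,\dots,\pi_\nu$ and a stochastic switching matrix $T$. Under policy $i$ it plays $a_2$ at $s$ with probability $\pi_i(s,a_2)$, and then switches to policy $j$ with probability $T_{ij}$. Player $\mathcal P_1$ sees the states and past actions, and has a prior on the first policy. This is a POMDP with states $(s,i)$ and

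$$M_{a_1,(a_2,s')}\big((s,i),(s',j)\big)=\pi_i(s,a_2)\,P(s'\mid s,a_1,a_2)\,T_{ij}.$$

**Assumption 1.** *Each recurrent class $K$ of $T$ satisfies at least one of the following: (a) at every arena state, the policies of $K$ have the same support; (b) $T_{ij}>0$ for all $i,j\in K$.*

Transient policies are unrestricted. The assumption covers every $T$ when the policies have full support. It covers arbitrary policies when $T=I$ or $T$ is positive, and hence all games covered by the termination theorem of [1]. It is preserved when the arena also records the last joint action or the state of a deterministic parity automaton. So the next theorem applies to rewards on joint actions and to all $\omega$-regular properties of the visible play.

**Theorem 2.** *Under Assumption 1, parity and mean-payoff values of anticipation games can be approximated within any $\varepsilon>0$, and $\varepsilon$-optimal finite-state controllers can be computed. If the recurrent classes of $T$ are also aperiodic, parity values can be approximated in exponential time.*

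*Proof.* We show that the POMDP is $\nu^3$-mixing. The policies occurring in an end component form a set that is closed under $T$ and strongly connected, hence a recurrent class. So distinct siblings have the form $(s,i),(s,i')$, with $i,i'$ in the same cyclic subclass of a recurrent class $K$. In case (b), condition (2) holds for them already for single letters.

In case (a), the common supports define an MDP graph on $S$. An end component with policies in $K$ projects to an end component of this graph. Conversely, let $E$ be an end component of this graph. The product of the uniform random walk on $E$ with the chain on $K$ has a stationary law of full support. All its states are therefore recurrent, and its recurrent classes give end components of the POMDP. Thus whether $((s,i),a_1)$ is inner does not depend on $i\in K$.

It follows that $\hat M_w((s,i),(s',j))>0$ exactly when $(T^{|w|})_{ij}>0$ and $(s,w,s')$ satisfies a condition independent of $i,j\in K$. Let $d\le\nu$ be the period of $K$. The matrix $T^d$ is primitive on each cyclic subclass, so its $\nu^2$-th power is positive there by Wielandt's bound [17]. Hence rows $i$ and $i'$ of $T^{\nu^3}$ have the same support. This proves (2), and Theorem 1 applies.

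Suppose now that all recurrent classes are aperiodic. In a pattern that lies on a cycle, each nonempty component is $\{s\}\times K$ for some recurrent class $K$, with a common $s$. Within a strongly connected component of the pattern graph, only $s$ varies. So $N\le|S|$, which gives the time bound. ∎

A *$\lambda$-consistent ISM* [1] is a deterministic finite automaton that reads the observations and labels its states with beliefs over policies. After every history of positive probability, the label must be within $\ell_1$-distance $\lambda$ of the exact belief obtained from the uniform prior.

**Example 2.** Let $T=I$, and let two policies play heads with probabilities $2/3$ and $1/3$. Assumption 1 holds. Any finite automaton is in the same state after $i$ heads and after $j$ heads, for some $i$ and arbitrarily large $j$. After $i$ further tails, one exact belief is uniform and the other is nearly a unit vector. So no $\lambda$-consistent ISM exists for $\lambda<1/2$.

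Consistent ISMs are therefore not necessary for undiscounted planning. They are not sufficient either. For a probabilistic automaton, let $\mathrm{acc}(w)$ be the acceptance probability of $w$, and let $\mathrm{val}=\sup_w\mathrm{acc}(w)$. We use the following result [2,3]: for each fixed rational $\beta\in(0,1/2)$, no algorithm distinguishes automata with $\mathrm{val}>1-\beta$ from those with $\mathrm{val}\le\beta$.

**Theorem 3.** *For no fixed $\varepsilon<1/2$ can an algorithm approximate the reachability or mean-payoff value of all anticipation games within $\varepsilon$. This holds even if the arena has four states, $T$ is irreducible and aperiodic, and a $\lambda$-consistent ISM can be constructed for every $\lambda>0$.*

*Proof.* Take a probabilistic automaton with alphabet $\Delta$, transition matrices $P_\sigma$ and initial state $v_0$. The opponent's actions are $\Delta\cup\{\#,\mathsf{yes},\mathsf{no}\}$, and its policies ignore the arena state:

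- Policy $\mathit{idle}$ plays a uniform letter of $\Delta$.
- Policies $\mathit{start}$, $\mathit{yes}$ and $\mathit{no}$ play $\#$, $\mathsf{yes}$ and $\mathsf{no}$, respectively.
- For each automaton state $v$ and each $\sigma\in\Delta$, policy $(v,\sigma)$ plays $\sigma$.

Let $\mathrm{next}(v)$ be the following distribution. With probability $1/2$ it gives $(v,\sigma)$ for a uniform $\sigma$. Otherwise it gives $\mathit{yes}$ if $v$ is accepting, and $\mathit{no}$ if not. The chain $T$ moves as follows:

- From $\mathit{idle}$ it goes to $\mathit{idle}$ or $\mathit{start}$, each with probability $1/2$.
- From $\mathit{yes}$ and $\mathit{no}$ it goes to $\mathit{idle}$.
- From $\mathit{start}$ it goes to $\mathit{idle}$ with probability $3/4$, and otherwise follows $\mathrm{next}(v_0)$.
- From $(v,\sigma)$ it goes to $\mathit{idle}$ with probability $3/4$. Otherwise it draws $v'$ from $P_\sigma(v,\cdot)$ and follows $\mathrm{next}(v')$.

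Delete the policies that are unreachable from $\mathit{idle}$. The chain is then irreducible and aperiodic.

The arena stays in an initial state until the first $\#$, and then enters a betting state. There $\mathcal P_1$ may pass or bet. A bet made in the same round as $\mathsf{yes}$ leads to an absorbing winning state, and a bet made in the same round as $\mathsf{no}$ leads to an absorbing losing state. In all other cases the arena stays in the betting state. For mean payoff, the reward is $1$ in the winning state and $0$ elsewhere.

After a $\#$, and for $w\in\Delta^*$, the continuation $w\,\mathsf{yes}$ has probability $\frac18(8|\Delta|)^{-|w|}\mathrm{acc}(w)$. The same formula with $1-\mathrm{acc}(w)$ holds for $w\,\mathsf{no}$. Once either answer has occurred, neither can occur before the next $\#$. So every bet wins with probability at most $\mathrm{val}$ times its probability of ending the game, and the value is at most $\mathrm{val}$. Betting whenever the history ends in $\#w$ ends the game almost surely, and wins with probability $\mathrm{acc}(w)$. The value is thus exactly $\mathrm{val}$.

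Finally, consider the machine that remembers the last $t\ge2$ actions of the opponent. If the history is shorter than $t$, or one of these actions is outside $\Delta$, the memory determines the belief exactly. Otherwise, let $\alpha_i$ and $\beta_i$ be the unnormalized posterior masses of $\mathit{idle}$ and of the policies $(v,\sigma)$ at the $i$-th remembered action. Then

$$\alpha_{i+1}=\frac{\alpha_i/2+3\beta_i/4}{|\Delta|},\qquad\beta_{i+1}=\frac{\beta_i}{8|\Delta|}.$$

Hence $\beta_t/\alpha_t\le4^{1-t}$, and the belief is within $2\cdot4^{1-t}$ of the $\mathit{idle}$ row of $T$. Labelling these memory states by that row gives a $\lambda$-consistent ISM once $2\cdot4^{1-t}\le\lambda$. ∎

In this construction, the opponent's policy is revealed again and again, at intervals of bounded mean, under every strategy. So Definition 2 cannot be replaced by the requirement that the belief forgets its past almost surely.

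## 8 Conclusion

We have shown that parity and mean-payoff values are approximable for POMDPs with mixing end components. This covers oblivious opponents with an arbitrary switching chain when the policies of each recurrent class share their supports. Neither obliviousness alone nor the existence of consistent ISMs is enough.

Our running times are upper bounds, and we have not proved that they are optimal. We also leave open whether it is decidable that the value equals $1$ in this class, and whether Theorem 1 extends to games with a strategic adversary alongside the oblivious one.
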